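\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\UNIF}{UNIF}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Sz}{Sz}
\DeclareMathOperator{\DG}{DG}
\DeclareMathOperator{\DVZ}{DVZ}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
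\title{A classification of local sum rules and gateways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sum rules, Szeg\H{o} mapping, Geronimus relations, Verblunsky coefficients, Jacobi coefficients, polynomial mappings, relative entropy}
\subjclass{42C05, 47B36, 15B52, 34L05}

\begin{abstract}
We prove two converse theorems on recursion coefficients. The first concerns sum rules whose spectral side is a reversed relative entropy plus a contribution of outliers, and whose coefficient side has finite range. We assume that the reference measure has no mass at the endpoints of the underlying interval, and that the outlier function is nonnegative, continuous and summable over the gaps. We show that the reference measure is then the equilibrium measure of a polynomial potential, with logarithmic terms at the endpoints. For range zero, only the semicircle, Marchenko--Pastur, Kesten--McKay, uniform and Hua--Pickrell families occur. The second theorem lists all bounded positive kernels from symmetric measures on the circle to measures on the line that act locally and nondegenerately on the recursion coefficients. They are indexed by a periodic spectrum and a choice of band edges. No such kernel exists on the set of all nontrivial measures on the circle.
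\end{abstract}

\maketitle

\section{Introduction}

The correspondence between a measure and the recursion coefficients of its orthogonal polynomials is nonlinear, and few operations on one side are simple on the other. Two exceptions go back to the beginnings of the theory. The first is the Szeg\H{o} mapping $z\mapsto z+z^{-1}$. By the Geronimus relations, each Jacobi coefficient of the image of a symmetric measure on the unit circle $\T$ is a function of three consecutive Verblunsky coefficients $\alpha_k$. The second is the Szeg\H{o}--Verblunsky sum rule
\begin{equation}\label{SV}
\K(\UNIF\,|\,\nu)=-\sum_{k\ge0}\log(1-|\alpha_k|^2),
\end{equation}
where $\K$ is the relative entropy and $\UNIF$ is the uniform measure; see \cite{OPUC}. Both relations are \emph{local} in the coefficients.

Each of the two examples has grown into a list. Killip and Simon \cite{KS} found the sum rule for the semicircle law. Gamboa, Nagel and Rouault \cite{GNR1,GNR2} used large deviations to obtain sum rules for the Marchenko--Pastur, Kesten--McKay and Hua--Pickrell laws. Polynomial potentials are treated in \cite{NPVY,BSZ,GNR3,GNR4}. Local mappings from the circle to the line were found by Delsarte and Genin \cite{DG}, by Berriochoa, Cachafeiro and Garc\'ia-Amor \cite{BCG}, and by Derevyagin, Vinet and Zhedanov \cite{DVZ}; see also \cite{CMMV}. In \cite{GNR}, Gamboa, Nagel and Rouault bring the two lists together and use the mappings as ``gateways'' that carry one sum rule to another. They also obtain sum rules for the Poisson measure, in which every term depends on infinitely many coefficients.

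This raises the question of how far the two lists can be extended. We answer it for both.

\begin{itemize}
\item We consider the five systems of coefficients used in \cite{GNR}. Suppose that a reference measure $\sigma$ has a sum rule of finite range in one of them. Then $\sigma$ is the equilibrium measure of a polynomial potential, with logarithmic terms at the endpoints, and the outlier function is its effective potential (Theorem~\ref{thmSR}). The degree is bounded sharply in terms of the range. We assume that $\sigma$ has no mass at the endpoints, and that the outlier function is nonnegative, continuous and summable over the gaps. No regularity of $\sigma$ or of the coefficient side is assumed.
\item Under the same assumptions, the five classical families are the only reference measures with one coefficient per term, and no Poisson measure other than $\UNIF$ has a sum rule of finite range (Corollary~\ref{corSR}).
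\item We determine all bounded positive kernels from symmetric measures on $\T$ to measures on $\R$ that act locally and nondegenerately on the coefficients (Theorem~\ref{thmGW}). Up to affine maps, the only ones induced by a point mapping are those of Szeg\H{o} and Delsarte--Genin.
\item There is no such kernel on the set of all nontrivial measures on $\T$. In this sense, the Geronimus relations have no analogue for complex Verblunsky coefficients.
\end{itemize}

The constructive halves of these statements are close to known results. That polynomial potentials lead to local coefficient sides is the basis of \cite{NPVY,BSZ,GNR3,GNR4}, and it appears as a Markov property of random Jacobi matrices in \cite{KRV}. The kernels in our list are particular polynomial mappings in the sense of Bessis--Moussa \cite{BM} and Geronimo--Van Assche \cite{GVA}, possibly multiplied by one or two linear factors. The new content is that there are no other examples. We know of no earlier converse in either setting.

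For sum rules, the idea is to nearly cut the continued fraction. This turns the spectral side into a linear statistic of finitely many atoms, whose weights can then be varied freely. For gateways, we use the fact that changing finitely many coefficients acts on the Stieltjes transform by a M\"obius map (see \cite{Zh}). A linear operator that respects such maps is multiplicative up to a factor, hence is a weighted substitution.

Section~\ref{sOP} sets up the continued fractions. The results on sum rules are stated in Section~\ref{sSR} and those on gateways in Section~\ref{sGW}. Sections~\ref{pSR} and~\ref{pGW} contain the main proofs. The Appendix proves the constructive half of Theorem~\ref{thmSR} and Corollary~\ref{corSR}.

\section{Orthogonal polynomials}\label{sOP}

Unless stated otherwise, measures are compactly supported probability measures. A measure is nontrivial if its support is infinite. A Herglotz function is an analytic function on the upper half-plane $\C_+$ with nonnegative imaginary part. Matrices act by
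$M\cdot g=(M_{11}g+M_{12})/(M_{21}g+M_{22})$, and we put $D_t=\diag(t,1)$. The standard facts recalled below can be found in \cite{OPUC,Desc,DS,BNR}.

\subsection{OPRL}
A nontrivial measure $\mu$ on $\R$ has J-coefficients $a_k>0$, $b_k\in\R$, defined by the recursion $xP_k=P_{k+1}+b_{k+1}P_k+a_k^2P_{k-1}$ of its monic orthogonal polynomials. If $\mu$ lives on $[0,\infty)$, then
\[
b_k=z_{2k-2}+z_{2k-1},\qquad a_k^2=z_{2k-1}z_{2k},
\]
with $z_0=0$ and $z_k>0$. If $\mu$ lives on $[-2,2]$, then
\begin{align*}
b_{k+1}&=(1-u_{2k})u_{2k+1}-(1+u_{2k})u_{2k-1},\\
a_{k+1}^2&=(1-u_{2k})(1-u_{2k+1}^2)(1+u_{2k+2}),
\end{align*}
with $u_0=-1$ and $u_k\in(-1,1)$. This gives three systems of coefficients $(c_k)_{k\ge1}$. Each has a state space $X$, whose finite endpoints we call \emph{walls}.

\medskip
\centerline{\begin{tabular}{|c|c|c|c|c|}
\hline
system&$(c_1,c_2,\dots)$&$X$&$\chi(x)$&$t(c)$\\ \hline
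$(ab)$&$(b_1,a_1^2,b_2,a_2^2,\dots)$&$\R$&$1$&$c$\\ \hline
$(z)$&$(z_1,z_2,\dots)$&$(0,\infty)$&$x$&$c$\\ \hline
$(u)$&$(u_1,u_2,\dots)$&$(-2,2)$&$4-x^2$&$(1+c)/(1-c)$\\ \hline
\end{tabular}}
\medskip

Let $G_\mu(x)=\int (y-x)^{-1}d\mu(y)$, and let $\mu^{(k)}$ be the measure with coefficients $c_{k+1},c_{k+2},\dots$. The Jacobi continued fraction can be written as
\begin{equation}\label{CF}
G_\mu=N(c_1)D_{t(c_2)}\cdot G_{\mu^{(2)}},
\end{equation}
where, in the three systems, $N(c)$ is respectively
\begin{equation}\label{defN}
\begin{pmatrix}0&-1\\1&x-c\end{pmatrix},\qquad
\begin{pmatrix}-1&-1\\x&x-c\end{pmatrix},\qquad
\begin{pmatrix}x+2c&-1\\4-x^2&x-2c\end{pmatrix}.
\end{equation}
Indeed, $-1/(N(c)\cdot g)$ equals respectively
\[
x-c+g,\qquad x-\frac{c}{1+g},\qquad x-2c-\frac{4(1-c^2)}{x+2c-1/g},
\]
and inserting $g=t(c_2)G_{\mu^{(2)}}$ gives the J-coefficients displayed above. These formulas also show that $N(c)$ maps $\C_+$ into itself when $x\in\C_+$. The determinants are $1$, $c$ and $4(1-c^2)$.

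\subsection{OPUC}
We write points of $\T$ as $e^{\ii x}$ and put $G_\mu(x)=\int\cot\frac{y-x}{2}\,d\mu(y)$. Besides the V-coefficients $\alpha_k$, we use the deformed V-coefficients
\[
\gamma_k=\bar\alpha_k\prod_{j<k}\frac{1-\bar\gamma_j}{1-\gamma_j}.
\]
In the system $(\alpha)$ we take $c_k=\alpha_{k-1}$ and $X=\R/2\pi\mathbb Z$, with no wall. In the system $(\gamma)$ we take $c_k=\gamma_{k-1}$ and $X=(0,2\pi)$, with a wall at $0\equiv2\pi$. Conjugating the Schur algorithm by $\zeta\mapsto\ii(1+\zeta)/(1-\zeta)$ gives
\begin{equation}\label{CFT}
G_\mu=R(x)A(c_1)\cdot G_{\mu^{(1)}},\qquad
R(x)=\begin{pmatrix}\cos\frac x2&\sin\frac x2\\-\sin\frac x2&\cos\frac x2\end{pmatrix}.
\end{equation}
Here we describe a coefficient $c$ by a pair $(s,t)$, and
\begin{align*}
(\alpha):&\quad A(c)=R(s)D_tR(-s), && c=-e^{\ii s}\,\tfrac{1-t}{1+t},\quad 0<t\le1,\\
(\gamma):&\quad A(c)=\begin{pmatrix}1&s\\0&1\end{pmatrix}D_t, && s+\ii t=\ii\,\tfrac{1+\bar c}{1-\bar c}.
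\end{align*}
In the disk, the first map is $\zeta\mapsto(c+\zeta)/(1+\bar c\zeta)$. The second is the automorphism that sends $0$ to $\bar c$ and fixes $1$.

We write $\|x-y\|$ for $|x-y|$ on the line and for $|e^{\ii x}-e^{\ii y}|$ on the circle. In all five systems, $c_1,\dots,c_k$ and the moments of order at most $k$ determine each other. A \emph{finite perturbation} of a nontrivial measure is obtained by changing finitely many $c_k$.

\subsection{Cutting the continued fraction}
Fix $n\ge2$. On the line, put $\beta=(c_1,\dots,c_{2n-1})$ and $t=t(c_{2n})$. On the circle, let $(s,t)$ describe $c_n$ and put $\beta=(c_1,\dots,c_{n-1},s)$. We iterate \eqref{CF} or \eqref{CFT} $n$ times and cut the product at the last factor $D_t$. This gives
\begin{equation}\label{cut}
G_\mu=W\cdot(tm),\qquad W=W_\beta(x)=\begin{pmatrix}*&*\\Q&P\end{pmatrix}.
\end{equation}
The Herglotz function $m$ depends only on the remaining coefficients, and on $s$ in the system $(\alpha)$. The matrix $W$ is real for real $x$, and $\det W>0$ does not depend on $x$. The density of the absolutely continuous part of $\mu$ is therefore a fixed multiple of
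\begin{equation}\label{dens}
\frac{t\,\det W\,\Im m}{|P+tmQ|^2}.
\end{equation}

\begin{lemma}\label{lemcut}
\begin{enumerate}
\item[(a)] $W\cdot0=G_\nu$ for a measure $\nu=\sum_{i=1}^nw_i\delta_{x_i}$, and $\beta\mapsto\nu$ is a diffeomorphism onto the measures with exactly $n$ atoms, all in $X$. For real $x$,
\[
P(x)^2/\det W=\omega(\beta)\prod_i\|x-x_i\|^2,
\]
where $\log\omega$ is a sum of functions of single components of $\beta$.
\item[(b)] $P/Q$ is a Herglotz function, the zeros of $P$ and $Q$ are real and simple, and $Q$ vanishes at the walls.
\item[(c)] There are smooth vector fields $\partial$ in the variable $c_1$ such that $\partial x_i=w_i\chi(x_i)$. On the line, $\chi$ is given by the table. In $(\gamma)$, one can take $\chi=\sin x$ and $\chi=1-\cos x$. In $(\alpha)$, $\chi$ also depends smoothly on $c_1$, and one can take it equal to $\sin x$ or to $\cos x$ at $c_1=0$.
\end{enumerate}
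\end{lemma}

\begin{proof}
The first sentence of (a) is the usual parametrization of finitely supported measures by terminating coefficient sequences. The $x_i$ are the zeros of $P$. On the line, $P$ has degree $n$, and its leading coefficient is respectively $1$, $1$ and $\prod_{j<n}(1+t(c_{2j}))$. On the circle, $R(x)=e^{-\ii x/2}\Pi+e^{\ii x/2}\overline\Pi$, where $\Pi$ is a projection of rank one. Since $\Pi A\Pi=\tr(\Pi A)\Pi$, the leading coefficient of $P$ factorizes again. So does $\det W$.

For $x\in\C_+$, $W$ maps $\C_+$ into itself, so $-P/Q=W^{-1}\cdot\infty\notin\C_+$. Since $\det W$ is a nonzero constant, $P$ and $Q$ have no common zero, and $Q\not\equiv0$. At a wall, all factors of $W$ are upper triangular. This proves (b).

Let $S$ be the first factor, $N(c_1)$ or $RA(c_1)$. Then $\partial G_\nu$ is a quadratic polynomial in $G_\nu$, whose leading coefficient is $-((\partial S)S^{-1})_{21}$. Comparing double poles shows that $\partial x_i/w_i$ is a fixed multiple of $((\partial S)S^{-1})_{21}$ at $x_i$. On the line, this entry is a nonzero multiple of $\chi$. On the circle it is $(RYR^{-1})_{21}$, with $Y=(\partial A)A^{-1}$. For $Y=E_{11}$, $E_{12}$ and $E_{12}+E_{21}$, where $E_{ij}$ are the matrix units, it equals $-\frac12\sin x$, $-\frac12(1-\cos x)$ and $\cos x$. Modulo scalar matrices, the first two choices occur in $(\gamma)$, and the first and third occur in $(\alpha)$ at $c_1=0$.
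\end{proof}

\section{Reference measures and sum rules}\label{sSR}

Fix one of the five systems. A \emph{reference measure} is a nontrivial measure $\sigma$ with $\sigma(X)=1$. Its \emph{gaps} are the components of $X\setminus\supp\sigma$. An \emph{outlier function} is a continuous function $F:X\to[0,\infty)$ that vanishes on $X\cap\supp\sigma$. If there are infinitely many gaps, we also require the suprema of $F$ over all but finitely many of them to be summable. The spectral side is
\[
\Psi(\mu)=\K(\sigma\,|\,\mu)+\sum_{\lambda\in E(\mu)}F(\lambda),\qquad
E(\mu)=X\cap\supp\mu\setminus\supp\sigma ,
\]
where $\K(\sigma\,|\,\mu)=\int\log\frac{d\sigma}{d\mu}\,d\sigma$ if $\sigma\ll\mu$, and $\K(\sigma\,|\,\mu)=\infty$ otherwise.

\begin{definition}
The pair $(\sigma,F)$ has a \emph{sum rule of range $r\ge0$} if there are real-valued functions $h_k$, vanishing at the coefficients of $\sigma$, such that
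\begin{equation}\label{SR}
\Psi(\mu)=\sum_{k\ge1}h_k(c_k,\dots,c_{k+r})
\end{equation}
for every finite perturbation $\mu$ of $\sigma$.
\end{definition}

The $h_k$ may depend on $k$, and they need not be nonnegative or continuous. A sum rule of this form that holds for all $\mu$, with finite terms, satisfies the definition after we subtract from each term its value at $\sigma$.

Let $\mathcal P_r$ and $\mathcal T_r$ be the spaces of real algebraic and trigonometric polynomials of degree at most $r$. We define spaces of potentials as follows.

\medskip
\centerline{\begin{tabular}{|c|l|}
\hline
system&$\V_r$\\ \hline
$(ab)$&$\mathcal P_{r+2}$\\ \hline
$(z)$&$\mathcal P_{r+1}+\R\log x$\\ \hline
$(u)$&$\mathcal P_r+\R\log(2-x)+\R\log(2+x)$\\ \hline
$(\alpha)$&$\mathcal T_r$\\ \hline
$(\gamma)$&$\mathcal T_r+\R\log|1-e^{\ii x}|+\R\,x$\\ \hline
\end{tabular}}
\medskip

The last term is also logarithmic, since $\Im\log(1-e^{\ii x})=(x-\pi)/2$. Put
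\[
U(x)=\int\log\|x-y\|\,d\sigma(y).
\]

\begin{theorem}\label{thmSR}
Let $\sigma$ be a reference measure and $F$ an outlier function. The following are equivalent.
\begin{enumerate}
\item[(i)] $(\sigma,F)$ has a sum rule of range $r$.
\item[(ii)] The function $V=2U+F$ on $X$ belongs to $\V_r$.
\end{enumerate}
In this case $\sigma$ is the equilibrium measure of $V$ on $X$. It is absolutely continuous and is supported by finitely many intervals or arcs.
\end{theorem}

\begin{corollary}\label{corSR}
Let $\sigma$ be a reference measure and $F$ an outlier function.
\begin{enumerate}
\item If $(\sigma,F)$ has a sum rule of range $0$, then $\sigma$ is
\begin{itemize}
\item in $(ab)$, an affine image of the semicircle law;
\item in $(z)$, a dilation of a Marchenko--Pastur law with parameter $\tau\le1$;
\item in $(u)$, a Kesten--McKay law with parameters $\kappa_1,\kappa_2\ge0$;
\item in $(\alpha)$, the uniform measure;
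\item in $(\gamma)$, a Hua--Pickrell law, that is, the equilibrium measure of $-\kappa\log|1-e^{\ii x}|+\kappa'x$ with $\kappa\ge0$ and $\kappa'\in\R$.
\end{itemize}
\item If $(\sigma,F)$ has a sum rule of range $1$ in $(\alpha)$, then $\sigma$ is a rotation of a Gross--Witten law.
\item For $0<|\zeta|<1$, the Poisson measure $\Pois(\zeta)$ has no sum rule of finite range in $(\alpha)$ or in $(\gamma)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The Poisson sum rules in \cite{GNR}, one of which comes from a formula of Bessonov and Denisov \cite{BD}, use values of Schur iterates at $\zeta$. By part (3), they cannot be rearranged into sum rules of finite range.
\end{remark}

\begin{remark}
The implication (ii)$\Rightarrow$(i) concerns finite perturbations only. The passage to all $\mu$ is a separate problem, for which we refer to \cite{GNR3,GNR4}. Reference measures with an atom at a wall, such as Marchenko--Pastur laws with $\tau>1$ in $(z)$, are outside our hypotheses.
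\end{remark}

\section{Gateways}\label{sGW}

A \emph{kernel} is a Borel family $(\kappa_\zeta)_{\zeta\in\T}$ of finite positive measures on $\R$ with uniformly bounded supports and masses. It sends a measure $\nu$ on $\T$ to the normalization $\Lambda\nu$ of $\int\kappa_\zeta\,d\nu(\zeta)$. This covers pushforwards, multivalued mappings and changes of weight.

\begin{definition}
Let $\mathcal C$ be the class of all nontrivial measures on $\T$, or the class of the symmetric ones. A kernel is a \emph{gateway on $\mathcal C$} if $\Lambda\nu$ is defined and nontrivial for all $\nu\in\mathcal C$, and the following conditions hold.
\begin{enumerate}
\item[(G1)] There are finite sets $I_k$ with $\min I_k\to\infty$ such that the J-coefficients $(a_k,b_k)$ of $\Lambda\nu$ are functions of $(\alpha_j(\nu))_{j\in I_k}$.
\item[(G2)] Infinitely many of these functions are nonconstant.
\end{enumerate}
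\end{definition}

We call a pair $(T,B)$ of real polynomials \emph{admissible} if $d=\deg T\ge1$ and
\begin{itemize}
\item $B$ divides $4-T^2$;
\item for each $y\in(-2,2)$, the polynomial $T-y$ has $d$ simple real roots, and $B/T'>0$ at each of them.
\end{itemize}
These pairs are easy to list. The set $T^{-1}([-2,2])$ consists of $d$ bands, as the spectrum of a Jacobi matrix of period $d$ does. The zeros of $4-T^2$, counted with multiplicity, are the $2d$ band edges, and the sign of $T'$ alternates from one band to the next. So $B$ has exactly one zero between consecutive bands, at one of the two edges there, which may coincide. In addition, $B$ may vanish at either or both of the two outer edges. In particular, $d-1\le\deg B\le d+1$.

\begin{theorem}\label{thmGW}
\begin{enumerate}
\item A kernel is a gateway on the symmetric measures if and only if there is an admissible pair $(T,B)$ such that
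\begin{equation}\label{kernel}
\tfrac12\big(\kappa_{e^{\ii\theta}}+\kappa_{e^{-\ii\theta}}\big)
=\sum_{x:\ T(x)=2\cos\theta}\frac{B(x)}{T'(x)}\,\delta_x\qquad(0<\theta<\pi),
\end{equation}
the values at $\theta=0,\pi$ being the weak limits. In this case, for $2\le k\le d+1$ and $j\ge0$, the coefficients $a_{jd+k}$ and $b_{jd+k+1}$ of $\Lambda\nu$ are functions of $\alpha_{2j},\dots,\alpha_{2j+6}$, and these functions do not depend on $j$.
\item There is no gateway on the class of all nontrivial measures on $\T$.
\end{enumerate}
\end{theorem}

The mappings mentioned in the Introduction have degree one or two.

\medskip
\centerline{\begin{tabular}{|l|c|c|}
\hline
mapping&$T$&$B$\\ \hline
$\Sz$&$x$&$1$\\ \hline
variants in \cite{BCG}&$x$&$2\pm x,\ \ 4-x^2$\\ \hline
$\DG^\pm$&$\pm(x^2-2)$&$\pm x$\\ \hline
$\DVZ^\pm$&$x^2-2$&$x(2\pm x)/2$\\ \hline
\end{tabular}}
\medskip

\begin{corollary}
Suppose that the pushforward by a bounded Borel map $\T\to\R$ is a gateway on the symmetric measures. Then, up to an affine map, it acts on them as $\Sz$, $\DG^+$ or $\DG^-$.
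\end{corollary}

\begin{proof}
The measure \eqref{kernel} has either one atom of mass $1$ or two atoms of mass $1/2$. Thus $d\le2$ and $B=T'/d$. If $d=2$, then $T'$ divides $4-T^2$, so the critical value of $T$ is $\pm2$.
\end{proof}

\begin{remark}
If $\deg B\le2d-2$, which is automatic for $d\ge3$, the mass of \eqref{kernel} is constant by \eqref{degg} below. Then $T$ pushes $\Lambda\nu$ forward to $\Sz(\nu)$. Hence $\K(\Lambda\sigma\,|\,\Lambda\nu)=\K(\sigma\,|\,\nu)$ for symmetric $\sigma$ and $\nu$, and the gateway transports \eqref{SV} in the manner of \cite{GNR}.
\end{remark}

\section{Proof of Theorem \ref{thmSR}: (i) implies (ii)}\label{pSR}

We use only two consequences of \eqref{SR}. First, $\Psi$ is finite on finite perturbations. Second, if two finite perturbations $\mu,\tilde\mu$ differ only in their first coefficients $c_1,\tilde c_1$, then
\begin{equation}\label{first}
\Psi(\tilde\mu)-\Psi(\mu)\quad\text{depends only on}\quad \tilde c_1,c_1,\dots,c_{r+1}.
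\end{equation}

\emph{Step 1: Regularity of $\sigma$.}
Let $\mu$ differ from $\sigma$ in the first coefficient only. Then $G_\mu=M\cdot G_\sigma$, where $M$ is real on $\R$ and has constant determinant. Let $(p,q)$ be its bottom row. Given $x_0\in X$, we can choose $\mu$ so that $p(x_0)\neq0$. On the line, this holds because $p$ is a nonzero multiple of $\chi$. On the circle, it holds because $A(c)\cdot g$ is a nonconstant function of $c$ for every real $g$, and also for $g=\infty$ in $(\alpha)$.

We work near $x_0$ and use the classical argument of Aronszajn and Donoghue. Since $\K(\sigma\,|\,\mu)<\infty$, the singular parts satisfy $\sigma_s\ll\mu_s$. So, at $\sigma_s$-almost every $x$, both $G_\sigma(x+\ii\varepsilon)$ and $G_\mu(x+\ii\varepsilon)$ tend to $\infty$ as $\varepsilon\downarrow0$. This is impossible where $p\ne0$. Hence $\sigma=\varrho\,dx$, and $\sigma$-almost everywhere
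\[
\frac{d\sigma}{d\mu}=\frac{|pG_\sigma+q|^2}{\det M}\ge\mathrm{const}\cdot p^2\varrho^2 .
\]
Thus $\varrho\log^+\varrho$ is locally integrable on $X$. By Young's inequality, $U$ is finite and continuous on $X$. So $V=2U+F$ is continuous on $X$.

\medskip
\emph{Step 2: Decoupling the entropy.}
Take $n=r+3$ on the line and $n=2r+4$ on the circle. Let $\beta,\tilde\beta$ be two blocks that differ only in their first component. Let $\mu_t,\tilde\mu_t$ be the measures \eqref{cut} with these blocks, with parameter $t\in(0,1)$, and with the remaining coefficients taken from $\sigma$. They are finite perturbations of $\sigma$, and they share a function $m$ that does not depend on $t$. By \eqref{dens},
\begin{equation}\label{Kdiff}
\K(\sigma\,|\,\tilde\mu_t)-\K(\sigma\,|\,\mu_t)
=2\int\log\Big|\frac{\tilde P}{P}\Big|\,d\sigma-\log\frac{\det\tilde W}{\det W}+2\int\phi_t\,d\sigma,
\end{equation}
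where
\[
\phi_t=\log\Big|\frac{\tilde P+tm\tilde Q}{P+tmQ}\Big|-\log\Big|\frac{\tilde P}{P}\Big|.
\]
The functions $\log|\tilde P/P|$ and $\log|\tilde Q/Q|$ belong to $L^1(\sigma)$. Indeed, $U$ is finite away from the walls, and the simple zeros of $Q$ and $\tilde Q$ at the walls cancel.

There is an absolute constant $C$ such that, for $\delta>0$ and $(a,b)\in\C^2\setminus\{0\}$,
\[
\frac1\delta\int_0^\delta\Big|\log\frac{|a+tb|}{\max(|a|,\delta|b|)}\Big|\,dt\le C .
\]
Consequently, whatever the value of $m$,
\[
\frac1\delta\int_0^\delta|\phi_t|\,dt\le2C+2\big|\log|\tilde P/P|\big|+\big|\log|\tilde Q/Q|\big| .
\]
The left side tends to $0$ almost everywhere as $\delta\to0$. By dominated convergence and Fubini's theorem, there is a sequence $t_j\to0$ with $\phi_{t_j}\to0$ in $L^1(\sigma)$.

\medskip
\emph{Step 3: Decoupling the outliers.}
We claim that
\begin{equation}\label{Flim}
\lim_{t\to0}\sum_{\lambda\in E(\mu_t)}F(\lambda)=\sum_{i=1}^nF(x_i)+C_m,
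\end{equation}
where $C_m<\infty$ is the sum of $F$ over the poles of $m$ in the gaps.

Up to unitary equivalence, the Jacobi or CMV operators of $\mu_t$ and $\sigma$ differ by an operator whose rank is bounded in terms of $n$. So the number of outliers in a gap is bounded, uniformly in $t$ and in the gap. By the summability of $F$, it suffices to treat a single gap $I$.

Applying \eqref{cut} to $\sigma$, we can write $m=m_1/m_2$, where $m_1,m_2$ are analytic near $I$, real on $I$, and without common zeros. The outliers in $I$ are the zeros of $Pm_2+tQm_1$. These zeros are real and simple, being the poles of $G_{\mu_t}$. By Hurwitz's theorem, they converge locally in $I$, with multiplicity, to the zeros of $Pm_2$. In particular, the number of poles of $m$ in $I$ is bounded.

It remains to consider outliers that approach an end of $I$. If this end lies in $X$, their contribution tends to zero, because $F$ is continuous and vanishes there. They cannot tend to infinity, because the coefficients stay bounded. Suppose finally that the left end of $I$ is a wall $e$; a right end is treated in the same way. On a small interval $(e,e+\varepsilon]$, the function $m$ has no pole and is increasing, so it is bounded above. By Lemma~\ref{lemcut}(b), $P/Q\to-\infty$ as $x\downarrow e$. Hence $P/Q+tm$ has no zero in some interval $(e,e+\varepsilon')$ that does not depend on $t\in(0,1)$. This proves \eqref{Flim}.

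Put $f(\beta)=\sum_iV(x_i)$. Combining \eqref{Kdiff}, \eqref{Flim} and Lemma~\ref{lemcut}(a), we get
\[
\lim_{j\to\infty}\big(\Psi(\tilde\mu_{t_j})-\Psi(\mu_{t_j})\big)
=f(\tilde\beta)-f(\beta)+\log\frac{\omega(\tilde\beta)}{\omega(\beta)} .
\]
The last term depends only on $c_1$ and $\tilde c_1$. By \eqref{first},
\begin{equation}\label{fin}
f(\tilde\beta)-f(\beta)\quad\text{depends only on}\quad\tilde c_1,c_1,\dots,c_{r+1}.
\end{equation}

\emph{Step 4: Varying the weights.}
Derivatives are taken in the sense of distributions. Let $\partial$ be one of the vector fields of Lemma~\ref{lemcut}(c). Then
\[
\partial f=\sum_iw_i\,\chi(x_i)V'(x_i).
\]
By \eqref{fin}, $Z\partial f=0$ for every smooth vector field $Z$ that annihilates $c_1,\dots,c_{r+1}$.

Let $\mathcal H$ be $\mathcal P_{r+1}$ on the line and $\mathcal T_{r+1}$ on the circle. It has dimension $n-1$. Let $\ell_2,\dots,\ell_n$ be its Lagrange basis at the nodes $x_2,\dots,x_n$. In the coordinates $(x_i,w_i)$, take
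\[
Z=\frac{\partial}{\partial w_1}-\sum_{i\ge2}\ell_i(x_1)\frac{\partial}{\partial w_i}.
\]
This field preserves $\int h\,d\nu$ for all $h\in\mathcal H$. So it preserves the total mass and $c_1,\dots,c_{r+1}$. With $\psi=\chi V'$, we obtain
\begin{equation}\label{interp}
\psi(x_1)=\sum_{i\ge2}\ell_i(x_1)\psi(x_i)
\end{equation}
on the set of distinct points $x_1,\dots,x_n$.

In $(\alpha)$, the function $\chi$ also depends on the weights, through $c_1$. There we restrict $x_2,\dots,x_n$ to small arcs such that $0$ is interior to the convex hull of the points $e^{\ii x_i}$, $i\ge2$. This is possible since $n-1\ge3$. We can then choose positive weights, depending smoothly on $x_1,\dots,x_n$, for which $c_1=0$. The weights enter \eqref{interp} only through smooth coefficients, so we may substitute this choice. Thus \eqref{interp} holds with $\chi=\sin x$ and with $\chi=\cos x$.

Now integrate \eqref{interp} in $x_2,\dots,x_n$ against test functions of integral one with small disjoint supports. Outside these supports, $\psi$ coincides with an element of $\mathcal H$. A second choice of supports, disjoint from the first, shows that $\chi V'\in\mathcal H$ on all of $X$.

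\medskip
\emph{Step 5: Conclusion.}
On the line, $\chi V'\in\mathcal P_{r+1}$, and a partial fraction expansion gives $V\in\V_r$. In $(\alpha)$, both $e^{\ii x}V'$ and $e^{-\ii x}V'$ have degree at most $r+1$. Hence $V'\in\mathcal T_r$, and $V\in\mathcal T_r$ by periodicity. In $(\gamma)$, the function $(1-e^{\ii x})V'$ has degree at most $r+1$. So $V'$ is a multiple of $\cot(x/2)$ plus a trigonometric polynomial with frequencies in $[-r-1,r]$. Since $V'$ is real, this polynomial belongs to $\mathcal T_r$. In all cases $V\in\V_r$. \qed

\section{Proof of Theorem \ref{thmGW}}\label{pGW}

We identify a symmetric measure with its image $\nu$ on $[-2,2]$ under $\Sz$, so that $u_k=\alpha_{k-1}$ by the Geronimus relations. We write $y$ for the variable on this interval, $x$ for the variable on the target line, and $\kappa_y$ for the left side of \eqref{kernel} at $y=2\cos\theta$. The matrix $N(u)$ is the third one in \eqref{defN}, in the variable $y$. Put
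\[
g_k(y)=\int x^k\,d\kappa_y(x),\qquad
W_p(\nu)=\prod_{j=1}^pN(u_{2j-1})D_{t(u_{2j})},
\]
so that $G_\nu=W_p(\nu)\cdot G_{\nu^{(2p)}}$. Both $W_p(\nu)$ and its inverse lie in the algebra
\[
\mathcal O=\{M\in M_2(\R[y]):\ 4-y^2\text{ divides }M_{21}\}.
\]

\subsection{Necessity in part (1)}\label{nec}

\emph{Step 1: The $g_k$ are polynomials.}
By (G1), the moment $\rho_k(\nu)=\nu(g_k)/\nu(g_0)$ of $\Lambda\nu$ depends only on the moments of $\nu$ of order at most some $n_k$. Let $\eta$ be a finitely supported signed measure that annihilates $\mathcal P_{n_k}$. If $\nu$ charges every point of $\supp\eta$, then $\rho_k(\nu+s\eta)$ is constant for small $s$. Hence
\begin{equation}\label{eta}
\eta(g_k)=\rho_k(\nu)\,\eta(g_0).
\end{equation}
By (G2), some $\rho_k$ takes two different values. It still does after small atoms are added on $\supp\eta$. For this $k$, \eqref{eta} forces $\eta(g_0)=0$ for all such $\eta$, so $g_0$ is a polynomial. Applying \eqref{eta} again, with $n_k\ge\deg g_0$, shows that every $g_k$ is a polynomial.

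The degrees of the $g_k$ are unbounded. Otherwise $\Lambda\nu$ would depend on finitely many $u_j$, and by (G1) all but finitely many J-coefficients would be constant.

We now work in the fields of formal Laurent series $\R((1/y))$ and $\R((1/x))$. In either field, let $\mm^n$ be the set of series that vanish to order at least $n$ at infinity. These sets define the topology. For a linear functional $h$ on $\R[y]$, put
\[
\widehat\Lambda\Big(\sum_{j\ge0}h(y^j)\,y^{-j-1}\Big)=\sum_{k\ge0}h(g_k)\,x^{-k-1}.
\]
The map $\widehat\Lambda:\mm\to\mm$ is linear and continuous. It does not vanish on any $\mm^n$, since the degrees of the $g_k$ are unbounded. Moreover $\widehat\Lambda G_\nu=\nu(g_0)\,G_{\Lambda\nu}$.

\medskip
\emph{Step 2: M\"obius maps are sent to M\"obius maps.}
Suppose that $\nu$ and $\nu'$ have the same $u_k$ for $k>2p$, and let $M=W_p(\nu')W_p(\nu)^{-1}$. We claim that there are an integer $n$ and a matrix $\tilde M\in M_2(\R[x])$ with constant positive determinant such that
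\begin{equation}\label{inter}
\widehat\Lambda(M\cdot G)=\tilde M\cdot\widehat\Lambda G
\end{equation}
whenever $G\in G_\nu+\mm^n$ is the transform of a nontrivial measure on $[-2,2]$.

For large $n$, the measures with transforms $G$ and $M\cdot G$ have the same $u_k$ for $k>2p$. By (G1), their images have the same J-coefficients beyond an index $k_0$ that depends only on $p$. For larger $n$, the J-coefficients of the two images up to $k_0$, and the two normalizing masses, do not depend on $G$. Now \eqref{CF} in the system $(ab)$ gives \eqref{inter}.

\medskip
\emph{Step 3: $\widehat\Lambda$ is a weighted substitution.}
Let $\nu$ be the arcsine law, and let $\nu'$ differ from it in $u_1$ only. Then $M_{21}\neq0$. Let $H$ be the transform of $q\nu$, where $q$ is a polynomial orthogonal to $\mathcal P_{n-2}$ in $L^2(\nu)$. Such series $H$ are dense in $\mm^n$, and \eqref{inter} applies to $G=G_\nu+sH$ for small real $s$. We have
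\[
M\cdot(G_\nu+sH)=M\cdot G_\nu+\frac{s\lambda H}{1+s\eta H},
\]
where $\lambda=\det M/(M_{21}G_\nu+M_{22})^2$ and $\eta=M_{21}/(M_{21}G_\nu+M_{22})$. A similar formula holds for $\tilde M$ at $\widehat\Lambda G_\nu$. Its denominators are nonzero, because the transform of a nontrivial measure is not rational.

If $n$ is large, the geometric series in $s$ converge formally, and each Laurent coefficient in \eqref{inter} is a polynomial in $s$. We compare the terms in $s^2$, polarize, and use continuity. With $\vartheta=\lambda\eta\ne0$ and some series $\tilde\vartheta$, we obtain
\[
\widehat\Lambda(\vartheta H_1H_2)=\tilde\vartheta\;\widehat\Lambda H_1\;\widehat\Lambda H_2\qquad(H_1,H_2\in\mm^n).
\]
Since $\widehat\Lambda$ vanishes on no power of $\mm$, we have $\tilde\vartheta\neq0$.

Increase $n$ so that $\vartheta\mm^n=\mm^l$ with $l\ge1$. Then $\Phi(\vartheta H)=\tilde\vartheta\,\widehat\Lambda H$ defines a nonzero, continuous, linear and multiplicative map on $\mm^l$. The series $\varphi_j=\Phi(y^{-j})$, $j\ge l$, satisfy $\varphi_i\varphi_j=\varphi_{i+j}$. One of them is nonzero, hence all are, since $\varphi_i^j=\varphi_j^i$. The ratio $T=\varphi_j/\varphi_{j+1}$ does not depend on $j$, and $\varphi_j=\varphi_{2j}/\varphi_j=T^{-j}$. By continuity, the Laurent series $T$ has a pole at infinity. With $B=(\vartheta\circ T)/\tilde\vartheta\ne0$, we conclude that
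\begin{equation}\label{subst}
\widehat\Lambda H=B\,(H\circ T)\qquad(H\in\mm^n).
\end{equation}

\emph{Step 4: $T$ and $B$ are polynomials.}
Fix any nontrivial $\nu_*$ and any $p\ge n$. Put
\[
A=\widehat\Lambda G_{\nu_*}-B\,(G_{\nu_*}\circ T),\qquad
L=\begin{pmatrix}B&A\\0&1\end{pmatrix},\qquad W_*=W_p(\nu_*).
\]
By \eqref{subst}, $\widehat\Lambda G_\nu=L\cdot(G_\nu\circ T)$ for every $\nu$ with the same $u_1,\dots,u_{2p}$ as $\nu_*$. Apply Step 2 to two such measures that differ only in $u_{2p+1}$ and $u_{2p+2}$. Up to a positive constant, $M=W_*M_0W_*^{-1}$, where
\begin{equation}\label{M0}
M_0=N(v)\,D_t\,\adj N(u),
\end{equation}
and $u,v\in(-1,1)$ and $t>0$ are arbitrary.

The M\"obius maps $LM(T)L^{-1}$ and $\tilde M$ agree at infinitely many points of $\R((1/x))$, so the two matrices are proportional. Both have constant positive determinant, so the factor is a real constant. Thus $M$ belongs to the $\R$-algebra
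\[
\mathcal A=\{M\in M_2(\R[y]):\ LM(T)L^{-1}\in M_2(\R[x])\}.
\]

The matrices \eqref{M0} generate $\mathcal O$ as an $\R$-algebra. Indeed, they are polynomials in $u,v,t$, so their span contains all coefficients of these polynomials. The coefficient of $uv$ is $-4D_t$, which gives $E_{11}$ and $E_{22}$. The coefficient of $v$ at $u=0$, $t=1$ is
\[
2\begin{pmatrix}y&1\\4-y^2&-y\end{pmatrix}.
\]
Multiplying it by $E_{11}$ and $E_{22}$ on both sides gives $yE_{11}$, $yE_{22}$, $E_{12}$ and $(4-y^2)E_{21}$.

Therefore $\mathcal A\supset W_*\mathcal OW_*^{-1}=\mathcal O$. We apply this to $yI$, $E_{12}$, $E_{11}$ and $(4-y^2)E_{21}$. It follows, in this order, that
\[
T,\qquad B,\qquad A,\qquad (4-T^2)/B
\]
are polynomials.

\medskip
\emph{Step 5: Positivity.}
We have shown that $\widehat\Lambda G_\nu-B\,(G_\nu\circ T)$ is a polynomial for every nontrivial $\nu$. By linearity, this also holds for $\nu=\delta_y$. So, for all $y\in[-2,2]$,
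\begin{equation}\label{Gk}
G_{\kappa_y}(x)=\frac{B(x)}{y-T(x)}+\text{a polynomial in }x.
\end{equation}
For $|y|<2$, $B$ does not vanish at the roots of $T-y$, so all these roots are poles of \eqref{Gk}. Since $\kappa_y$ is a positive measure on $\R$, they are real and simple, and their masses $B/T'$ are positive. Hence $(T,B)$ is admissible and \eqref{kernel} holds. Weak continuity at $y=\pm2$ follows from the continuity of the $g_k$. \qed

\subsection{Sufficiency in part (1)}
Let $(T,B)$ be admissible. Then \eqref{Gk} holds. Expanding it at infinity shows that $g_k$ is a polynomial, with
\begin{equation}\label{degg}
\deg g_k\le(k+\deg B+1-d)/d\le(k+2)/d .
\end{equation}

The next argument is the continued fraction argument behind Serret's theorem on equivalent numbers. Put $G=\widehat\Lambda G_\nu$, $G_1=\widehat\Lambda G_{\nu^{(2)}}$ and $t=t(u_2)$. By \eqref{Gk} and \eqref{CF},
\[
G=\tilde M\cdot G_1,\qquad
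\tilde M=\begin{pmatrix}1&A\\0&1\end{pmatrix}
\begin{pmatrix}t(T+2u_1)&-B\\ t(4-T^2)/B&T-2u_1\end{pmatrix}
\begin{pmatrix}1&-A_1\\0&1\end{pmatrix},
\]
for some polynomials $A$ and $A_1$. The matrix $\tilde M$ is polynomial, its determinant is a positive constant, and $\deg\tilde M_{21}\le d+1$. Moreover,
\[
\Gamma:=\tilde M_{21}G_1+\tilde M_{22}=t(4-T^2)\,(G_{\nu^{(2)}}\circ T)+T-2u_1=(1+t)T+O(1)
\]
at infinity.

Let $P_k$ be the monic orthogonal polynomials of $\Lambda\nu^{(2)}$, and let $Q_k$ be the polynomial part of $P_kG_1$. Then $\varepsilon_k=P_kG_1-Q_k=O(x^{-k-1})$. Define polynomials by $(\tilde Q_k,\tilde P_k)^{\top}=\tilde M(Q_k,P_k)^{\top}$. A direct computation gives
\[
\tilde P_k=\Gamma P_k-\tilde M_{21}\varepsilon_k,\qquad
\tilde P_kG-\tilde Q_k=\frac{\det\tilde M}{\Gamma}\,\varepsilon_k=O(x^{-k-d-1}).
\]
For $k\ge1$, the first identity shows that $\tilde P_k$ has degree $k+d$, with a leading coefficient that does not depend on $k$. The second shows that it is an orthogonal polynomial of $\Lambda\nu$. Since $P_k$ and $Q_k$ satisfy the same three-term recursion, so does $\tilde P_k$. Therefore
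\[
a_{k+d}(\Lambda\nu)=a_k(\Lambda\nu^{(2)}),\qquad
b_{k+d+1}(\Lambda\nu)=b_{k+1}(\Lambda\nu^{(2)})\qquad(k\ge2).
\]

By iteration, $(a_{jd+k},b_{jd+k+1})(\Lambda\nu)=(a_k,b_{k+1})(\Lambda\nu^{(2j)})$. For $2\le k\le d+1$, the right side depends only on the moments of $\Lambda\nu^{(2j)}$ of order at most $2d+3$. By \eqref{degg}, these depend only on $u_{2j+1},\dots,u_{2j+7}$. The remaining coefficients $a_1,b_1,b_2$ also depend on finitely many $u_j$. This proves (G1) and the last assertion of part (1).

Finally, $T$ pushes $\Lambda\nu$ forward to the normalization of $g_0\nu$. So $\Lambda$ is injective on measures without atoms, and it cannot depend on finitely many $u_j$ only. This proves (G2). \qed

\subsection{Proof of part (2)}
Suppose that $\kappa$ is a gateway on all nontrivial measures. Step 1 of Section~\ref{nec} applies with trigonometric polynomials. It shows that the functions $g_k(\theta)=\int x^kd\kappa_{e^{\ii\theta}}$ are trigonometric polynomials of unbounded degrees.

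A rotation by an angle $\phi$ multiplies $\alpha_k$ by $e^{-\ii(k+1)\phi}$. Hence the kernel $\zeta\mapsto\kappa_{e^{\ii\phi}\zeta}$ satisfies (G1) on the symmetric measures. For $\phi$ outside a countable set, $g_k(\phi+\theta)+g_k(\phi-\theta)$ has the same degree as $g_k$ for every $k$. Steps 2 to 5 of Section~\ref{nec} then apply. They give a nonconstant real polynomial $T_\phi$ such that, for every $\theta$, the measure $\kappa_{e^{\ii\theta}}$ is carried by $\{T_\phi=2\cos(\theta-\phi)\}$.

Choose two such angles $\phi,\phi'$ with $\sin(\phi-\phi')\neq0$. On the support of $\Lambda(\UNIF)$ we have
\[
T_\phi^2-2\cos(\phi-\phi')\,T_\phi T_{\phi'}+T_{\phi'}^2=4\sin^2(\phi-\phi').
\]
This support is infinite, so the identity holds on $\R$. The left side is a positive definite quadratic form in $(T_\phi,T_{\phi'})$, and is therefore unbounded. This is a contradiction. \qed

\section{Appendix}

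\subsection{The reference measure under condition (ii)}\label{reg}
Assume that $V=2U+F\in\V_r$. Near a wall $e$, write $V=-\kappa\log\|x-e\|+O(1)$. The mean of $U$ over an interval of length $\delta$ adjacent to $e$ is at least
\[
\int\log(\|y-e\|+\delta)\,d\sigma(y)-C,
\]
which is $o(|\log\delta|)$ because $\sigma(\{e\})=0$. Since $2U\le V$, we get $\kappa\ge0$. If $\kappa>0$, then $e\notin\supp\sigma$, because $V=2U$ on the support and $U$ is locally bounded above.

Thus $U$ is bounded $\sigma$-almost everywhere, and $\sigma$ has finite energy. Put
\[
\mathcal E(\tau)=\int V\,d\tau-\iint\log\|x-y\|\,d\tau(x)\,d\tau(y).
\]
For $\tau$ of finite energy on $X$, the difference $\mathcal E(\tau)-\mathcal E(\sigma)$ is the sum of $\int F\,d\tau$ and the logarithmic energy of $\tau-\sigma$. So $\sigma$ is the unique minimizer of $\mathcal E$, that is, the equilibrium measure of $V$.

We now derive the usual loop equation; compare \cite{DKM}. On the line, moving $\sigma$ along a smooth vector field $\eta$ that vanishes at the walls gives
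\[
\iint\frac{\eta(y)-\eta(y')}{y-y'}\,d\sigma(y)\,d\sigma(y')=\int\eta V'\,d\sigma .
\]
For $\eta(y)=\chi(y)/(y-x)$, this says that $\chi G_\sigma^2+\chi V'G_\sigma$ is a polynomial. On the circle, the field $\eta(y)=(1-\cos y)\cot\frac{y-x}2$ gives in the same way a quadratic equation for $G_\sigma$, with coefficients rational in $e^{\ii x}$.

As $\sigma$ has no atoms, it is absolutely continuous and is supported by finitely many intervals. The function $G_\sigma$ has at worst inverse square root singularities. In particular, the density of $\sigma$ belongs to $L^p$ for $1<p<2$, and $U$ is locally absolutely continuous.

\subsection{Proof of Theorem \ref{thmSR}: (ii) implies (i)}
This is a form of the step-by-step sum rule \cite{KS,Desc}, written with a spectral shift function. Let $\mu$ be a finite perturbation of $\sigma$. Cut both measures as in \eqref{cut}, with $n$ so large that they have the same $t$ and $m$. We mark the data of $\sigma$ with a subscript or superscript $0$. Put
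\[
\Theta=1+tm\frac QP,\qquad \Theta_0=1+tm\frac{Q_0}{P_0},\qquad \Delta=\Theta/\Theta_0 .
\]
By \eqref{dens} and Lemma~\ref{lemcut}(a),
\begin{equation}\label{Kcut}
\K(\sigma\,|\,\mu)=2\int\log|\Delta|\,d\sigma+2\sum_i\big(U(x_i)-U(x_i^0)\big)+\log\frac{\omega(\beta)}{\omega(\beta_0)} .
\end{equation}

\emph{Step 1: The function $\Delta$.}
The function $\Theta=(P/Q+tm)/(P/Q)$ is a ratio of Herglotz functions, so it has a principal logarithm on $\C_+$. The same holds for $\Theta_0$. Put $\log\Delta=\log\Theta-\log\Theta_0$, and let $\xi=\pi^{-1}\Im\log\Delta$ on $\R$. Then $|\xi|\le2$.

On the line, $\Theta$ and $\Theta_0$ have positive limits at infinity. Indeed, $m\sim-1/x$, and the rational Herglotz function $P/Q$ is either bounded away from zero there or asymptotic to $-C/x$ with $C>0$. As $\Theta$ and $\Theta_0$ have no zeros or poles outside $\overline X$, the function $\xi$ has compact support in $\overline X$. On the circle, they have limits in $\C\setminus(-\infty,0]$ as $x\to\ii\infty$.

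The function $QP_0-Q_0P$ is an entry of $W\adj W_0$. The common factors cancel in this product, so its degree is bounded independently of $n$. Since $P$ and $P_0$ each have $n$ zeros, for any given $l$ and all large $n$ we have at infinity
\begin{equation}\label{flat}
\log\Delta=O(x^{-l})\ \text{ on the line},\qquad \log\Delta=O(e^{\ii lx})\ \text{ on the circle}.
\end{equation}

At a wall $e$, the matrix $W_0$ is upper triangular and $G_\sigma=O(|x-e|^{-1/2})$. Hence $m=O(|x-e|^{-1/2})$, and $\Theta,\Theta_0\to1$. So $\log\Delta\to0$ at $e$, and the integer-valued function $\xi$ vanishes near $e$ in any gap adjacent to $e$.

\medskip
\emph{Step 2: The identity.}
The functions $\log|\Delta|$ and $\pi\xi$ are conjugate, and $U'$ is a multiple of the Hilbert transform of the density of $\sigma$. The antisymmetry of the Hilbert transform gives
\[
2\int\log|\Delta|\,d\sigma=2\int_X\xi\,U'\,dx=\int_X\xi\,V'\,dx-\int_X\xi\,F'\,dx .
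\]

The first integral on the right vanishes for large $n$. For the polynomial part of $V$, and for the term $x$ in $(\gamma)$, this follows from \eqref{flat}. A term $\log\|x-e\|$ occurs only when $e\notin\supp\sigma$, and it contributes a multiple of $\log|\Delta(e)|=0$.

In the gaps, $\xi$ is a step function. It drops by one at each zero of $\Delta$ and rises by one at each pole. Up to cancellations, the zeros are the outliers of $\mu$ and the $x_i^0$, and the poles are the $x_i$. At each end of a gap, either $F$ or $\xi$ vanishes. Integration by parts gives
\[
\int_X\xi\,F'\,dx=\sum_{\lambda\in E(\mu)}F(\lambda)+\sum_i\big(F(x_i^0)-F(x_i)\big).
\]
Together with \eqref{Kcut}, this shows that, for all large $n$,
\begin{equation}\label{trace}
\Psi(\mu)=\sum_i\big(V(x_i)-V(x_i^0)\big)+\log\frac{\omega(\beta)}{\omega(\beta_0)} .
\end{equation}

\emph{Step 3: The range.}
The last term of \eqref{trace} has range $0$. The logarithmic terms of $V$ also have range $0$. In $(z)$, this follows from $\prod x_i=\prod z_{2k-1}$. In $(\gamma)$, it follows from $\prod(1-e^{\ii x_i})=\prod(1-\gamma_k)$, on taking moduli and continuous arguments. The same formula, with $\Sz$ and the reflection $x\mapsto-x$, covers $(u)$.

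For the polynomial terms, we expand traces over closed paths. In $(ab)$, a monomial of $\tr J^d$, where $J$ is the Jacobi matrix and $d\ge2$, involves at most $d-1$ consecutive $c_k$. In $(z)$, the points $\pm\sqrt{x_i}$ are the eigenvalues of the Jacobi matrix with $b_k=0$ and $a_k^2=z_k$. So a monomial of $\sum x_i^d$ involves at most $d$ consecutive $z_k$.

On the circle, the $e^{\ii x_i}$ are the eigenvalues of the Hessenberg matrix with subdiagonal entries $\rho_k=(1-|\alpha_k|^2)^{1/2}$ and entries $-\bar\alpha_l\alpha_{k-1}\rho_k\cdots\rho_{l-1}$ for $k\le l$, where $\alpha_{-1}=-1$ \cite[Section 4.1]{OPUC}. A closed path of length $d$ stays within $d$ consecutive indices, so it involves at most $d+1$ consecutive $\alpha_k$. The same holds for the $\gamma_k$, because $\bar\alpha_l\alpha_{k-1}$ depends only on the $\gamma_j$ with $k-1\le j\le l$. Through $\Sz$, it also holds for the $u_k$.

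In every case, $V\in\V_r$ gives terms of range at most $r$. Away from the cut, these terms do not depend on $n$, and those near the cut cancel in \eqref{trace}. This proves \eqref{SR}. \qed

\subsection{Proof of Corollary \ref{corSR}}
By Section~\ref{reg}, $\sigma$ is the equilibrium measure of some $V\in\V_r$ whose coefficients $\kappa$ at the walls are nonnegative. If $X$ is unbounded, then $V\ge2U$ tends to $+\infty$. For $r=0$, up to constants, this leaves the following potentials in the first four systems: a convex quadratic; $ax-\kappa\log x$ with $a>0$; $-\kappa_1\log(2-x)-\kappa_2\log(2+x)$; and $0$. In $(\gamma)$ it leaves the potential in the statement. Their equilibrium measures are the listed laws \cite{GNR1,GNR2,BNR}.

For $r=1$ in $(\alpha)$, we get $V=-\mathtt g\cos(x-x_0)+\mathrm{const}$, a rotated Gross--Witten potential. For $\sigma=\Pois(\zeta)$, there are no gaps, and $V=2\log|e^{\ii x}-\zeta|$. When $\zeta\ne0$, this function is smooth on $\T$ and is not a trigonometric polynomial. So it belongs to no $\V_r$. \qed

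\end{document}
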